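# Block greedy systems: A characterization for every block size and the associated polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $m$-step greedy algorithm of Kabadi and Punnen sorts the elements of an independence system by weight and optimizes over $m$ of them at a time. Its authors characterized the systems on which it is always optimal for $m\le 3$, called these systems trioids when $m=3$, and left $m\ge 4$ open. We solve the problem for every $m$, and for every prescribed sequence of block sizes. Each independence system has an explicit interval of integers, empty exactly for matroids, such that the algorithm is always optimal if and only if no block ends in that interval. A single exchange axiom gives an equivalent condition. From this we construct all trioids and obtain a complete linear description of their polytopes, which corrects the published one. For general $m$ we bound the facet coefficients in terms of $m$ alone. We also disprove the conjecture that an almost submodular rank function makes a system a trioid.

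*Key words:* Matroid, independence system, greedy algorithm, exchange axiom, trioid, polytope

## 1. Introduction

Let $E$ be a set of $n$ elements, and let $\mathcal F$ be a nonempty family of subsets of $E$ that is closed under taking subsets. The pair $(E,\mathcal F)$ is an *independence system*. For weights $w:E\to\mathbb R$, put $w[S]=\sum_{e\in S}w(e)$. The linear combinatorial optimization problem (LCOP) asks for a set attaining

$$h(w)=\max\{w[S]:S\in\mathcal F\}.$$

By the theorem of Rado [11] and Edmonds [2], the greedy algorithm solves LCOP for every $w$ precisely when the system is a matroid. Exact characterizations are also known for set systems that need not be closed under subsets [4]. For general independence systems, the worst case ratio of the greedy algorithm was determined by Jenkyns [5] and by Korte and Hausmann [7]. Variants that choose several elements at once have been studied mainly as approximation methods [3,5,8].

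Kabadi and Punnen [6] asked when one such variant is exact. Their *$m$-step greedy algorithm* divides the sorted list of elements into blocks of size $m$, and takes from each block in turn the heaviest subset that keeps the solution independent. For $m\le2$ it is exact only on matroids. Their main result [6, Theorem 14] characterizes the systems on which it is exact for $m=3$, the *trioids*, by eight augmentation and exchange conditions. They leave the case $m\ge4$ open, and we know of no later work on it.

We treat all $m$ at once, and we allow blocks of unequal sizes. To a system that is not a matroid we attach two integers $\alpha<\beta$. The first measures the smallest failure of the uniqueness of fundamental circuits. The second measures the largest failure of the idempotence of closure. Our main result, Theorem 7, shows that the algorithm is optimal for all weights if and only if no block ends at a position in $[\alpha,\beta]$. In particular,

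> *the $m$-step greedy algorithm is exact if and only if the system is a matroid or $[\alpha,\beta]$ contains no multiple of $m$.*

The theorem also expresses this condition as one exchange axiom.

For $m=3$ we go beyond an axiomatic description and construct all trioids from matroids (Theorem 11). The construction yields their polytopes (Theorem 13). It also shows that the description by rank inequalities stated in [6, Theorem 16] is incorrect, and identifies exactly the trioids for which it holds. Example 4 disproves the conjecture on almost submodular functions made in [6, Section 5].

## 2. Notations and Basic Definitions

We write $X+a$ for $X\cup\{a\}$ and $X-a$ for $X-\{a\}$. Members of $\mathcal F$ are *independent*, and other sets are *dependent*. A *circuit* is a minimal dependent set. A *basis* of $A\subseteq E$ is a maximal independent subset of $A$. The *rank* $f(A)$ is the largest size of a basis of $A$, and $\rho=f(E)$. Standard facts about matroids can be found in [10].

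The algorithm is specified by the set $K\subseteq\{1,\dots,n-1\}$ of positions after which the sorted list is cut.

**Algorithm 1: The Block Greedy Algorithm**

**Input:** an independence system $(E,\mathcal F)$; weights $w$; cuts $K=\{k_1<\dots<k_{s-1}\}$, with $k_0=0$ and $k_s=n$.
**Output:** an independent set.

```
Number the elements so that w(1) ≥ w(2) ≥ ... ≥ w(n);
S^0 ← ∅;
for i = 1, ..., s do
    Among the sets J ⊆ {k_{i-1}+1, ..., k_i} with S^{i-1} ∪ J ∈ F,
        choose one of largest weight;
    S^i ← S^{i-1} ∪ J;
end
Output S^s
```

**Definition 1** (after [6]). The system is an *$m$-step greedy system* if every run of Algorithm 1, with $K$ the set of positive multiples of $m$ below $n$, solves LCOP for every $w$. A *trioid* is a 3-step greedy system.

Theorem 7 will show that the treatment of ties does not affect this definition. Call a weight function *generic* if it is positive and gives distinct weights to distinct subsets. For generic weights the run and the optimal set are both unique.

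**Definition 2.** A position $k\in\{1,\dots,n-1\}$ is *safe* if the following holds. Whenever two generic weight functions have the same set $A$ of $k$ heaviest elements and agree on $A$, their optimal sets have the same intersection with $A$.

If $k$ is unsafe, no rule at all can always decide correctly on the $k$ heaviest elements without reading the other weights.

**Definition 3.** If $X\in\mathcal F$ and $X+a\notin\mathcal F$, the *core* of $(X,a)$ is

$$\operatorname{core}(X,a)=\{z\in X+a:\ X+a-z\in\mathcal F\}.$$

The *closure* of $S\subseteq E$ is

$$\operatorname{cl}(S)=S\cup\{e:\ C-S=\{e\}\text{ for some circuit }C\}.$$

A *flat* is a set $S$ with $\operatorname{cl}(S)=S$.

Both notions are adapted from matroid theory. Closure operators of independence systems were studied by Matthews [9], and the number of circuits in $X+a$ is used in [3] to bound the greedy ratio. The next observation follows directly from the definitions.

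**Observation 1.**

1. *The set $\operatorname{core}(X,a)$ is the intersection of the circuits in $X+a$. It contains $a$ and lies in every dependent subset of $X+a$. It is independent if and only if $X+a$ contains more than one circuit.*
2. *Closure is monotone. For $B\in\mathcal F$ we have $\operatorname{cl}(B)=B\cup\{e:B+e\notin\mathcal F\}$. Hence $B$ is a basis of $A$ if and only if $B\subseteq A\subseteq\operatorname{cl}(B)$.*

**Definition 4.** Put

$$\begin{aligned}
\alpha&=\min\{|Z|:\ Z\text{ is an independent core}\},\\
\beta&=\max\{|\operatorname{cl}(B)|:\ B\in\mathcal F\text{ and }\operatorname{cl}(B)\text{ is not a flat}\},
\end{aligned}$$

with $\min\emptyset=\infty$ and $\max\emptyset=-\infty$. The *critical interval* $[\alpha,\beta]$ is the set of integers $k$ with $\alpha\le k\le\beta$.

In a matroid every core is a circuit and every closure is a flat, so the critical interval is empty. For other systems we use a familiar local form of the augmentation axiom.

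**Definition 5.** A *defect* $(I;a;b,c)$ consists of a set $I$ and three distinct elements outside $I$ such that

$$I+a\in\mathcal F,\quad I+b+c\in\mathcal F,\quad I+a+b\notin\mathcal F,\quad I+a+c\notin\mathcal F.$$

**Observation 2.** *A system is a matroid if and only if it has no defect. For a defect $(I;a;b,c)$, the core of $(I+b+c,\,a)$ lies in $I+a$, while $\operatorname{cl}(I+b)$ contains $I+a+b$ and is not a flat. Consequently*

$$1\le\alpha\le|I|+1<|I|+2\le\beta\le n-1\qquad\text{and}\qquad\alpha<\rho .$$

**Proof.** A defect violates the augmentation axiom. Conversely, assume there is no defect, and let $X,Y\in\mathcal F$ with $|X|>|Y|$. We augment $Y$ from $X$ by induction on $|Y-X|$. The case $Y\subseteq X$ is clear. Otherwise take $a\in Y-X$. Two uses of the induction hypothesis give distinct $b,c\in X-Y$ with $Y-a+b+c\in\mathcal F$. As $(Y-a;a;b,c)$ is not a defect, $Y+b$ or $Y+c$ is independent.

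Now consider a defect. The core lies in both $I+a+b$ and $I+a+c$, hence in the independent set $I+a$. The set $\operatorname{cl}(I+b)$ contains $a$ but not $c$. A circuit in $I+a+c$ contains $c$, and so it shows that $\operatorname{cl}(I+b)$ is not a flat. The inequalities follow, since cores are nonempty and $E$ is a flat. ■

## 3. Independence Axioms for Block Greedy Systems

We first derive necessary conditions for a position to be safe. Part (1) of the next theorem extends [6, Theorem 4], which concerns triples in a trioid.

**Theorem 3.** *Let $k$ be safe and let $A\subseteq E$ with $|A|=k$.*

1. *If $B$ is a basis of $A$, $J\subseteq E-A$ and $B\cup J\in\mathcal F$, then $Y\cup J\in\mathcal F$ for every independent $Y\subseteq A$.*
2. *For every $X\in\mathcal F$ there are a basis $B$ of $A$ and a set $J\subseteq X-A$ such that $B\cup J\in\mathcal F$ and $|B\cup J|\ge|X|$.*

**Proof.** Write weights as $(u,v)$, with $u\in U=(1,\infty)^A$ and $v\in V=[0,1]^{E-A}$. The $k$ heaviest elements then form $A$. For independent $B\subseteq A$, let

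$$g_B(v)=\max\{v[J]:\ J\subseteq E-A,\ B\cup J\in\mathcal F\}.$$

The functions $h$ and $g_B$ are continuous.

Fix a generic $u\in U$. The vectors $v$ for which $(u,v)$ is generic are dense in $V$. Since $k$ is safe, the optimal sets for all these $v$ meet $A$ in the same set $B_u$. Hence

$$h(u,v)=u[B_u]+g_{B_u}(v) \tag{1}$$

for these $v$, and by continuity for all $v\in V$. Taking $v=0$ shows that $B_u$ is the heaviest independent subset of $A$. In particular, it is a basis of $A$. Every basis $B$ of $A$ occurs as some $B_u$: take a generic $u$ that exceeds $2n$ on $B$ and is less than $2$ on $A-B$.

Next fix $v$. The function $u\mapsto h(u,v)-h(u,0)$ is continuous on the connected set $U$. By (1), it takes only finitely many values on the dense set of generic $u$. It is therefore constant. Thus $g_B$ is the same function for all bases $B$ of $A$.

Let $\chi_J$ denote the incidence vector of $J$. We have $B\cup J\in\mathcal F$ exactly when $g_B(\chi_J)=|J|$. Part (1) follows on extending $Y$ to a basis of $A$.

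For part (2), take a generic $u$ with entries in $(1,1+1/n)$, and take $v=\chi_{X-A}$. The maximum defining $g_{B_u}(v)$ is attained by some $J\subseteq X-A$. By (1),

$$|X|\le h(u,v)=u[B_u]+|J|<|B_u|+1+|J|.$$

Hence $|B_u\cup J|\ge|X|$. ■

**Theorem 4.** *If $k$ is safe and $k\le\rho$, then $k<\alpha$.*

**Proof.** Suppose that $Z=\operatorname{core}(X,a)$ is independent and $|Z|\le k$. Enlarging $X$ within $\mathcal F$ keeps $X+a$ dependent and can only shrink the core. So we may assume that $X$ is a basis of $E$.

Suppose first that $|X|<k$, and choose a $k$-set $A\supset X$. This set is dependent. Apply Theorem 3(2) to an independent set of size $\rho$. The resulting sets satisfy $|B\cup J|\ge\rho\ge k>|B|$, so $J\ne\emptyset$. By Theorem 3(1), $X\cup J\in\mathcal F$, contrary to the maximality of $X$.

Hence $|X|\ge k$. Let $C\subseteq X+a$ be a circuit. Since $Z$ is independent, there is an element $c\in C-Z$. As $|Z|\le k\le|X|$, we can choose a $k$-set $A$ with

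$$Z\subseteq A\subseteq X+a-c .$$

Apply Theorem 3(2) to $X$. The set $B\cup J$ is an independent subset of $X+a$ with at least $|X|$ elements. It therefore equals $X+a-z$ for some $z\in Z$. Since $z\in A$, we obtain $J=(X+a)-A$.

The set $C\cap A$ omits $c$, so it is independent. By Theorem 3(1), $(C\cap A)\cup J$ is independent. But this set contains $C$, a contradiction. ■

**Theorem 5.** *If $k$ is safe and $k>\rho$, then $k>\beta$.*

**Proof.** We prove by induction on $|A|$ that

$$\operatorname{cl}(A)=\operatorname{cl}(B)\quad\text{whenever } |A|\ge k \text{ and } B \text{ is a basis of } A. \tag{2}$$

By Observation 1, it suffices to take a circuit $C$ with $C-A=\{c\}$ and show that $c\in\operatorname{cl}(B)$.

Let $|A|=k$. If $B+c$ were independent, Theorem 3(1) with $J=\{c\}$ and $Y=C-c$ would make $C$ independent. So $c\in\operatorname{cl}(B)$.

Let $|A|>k$, so that $|A|\ge\rho+2$. Since $|C-c|\le\rho$, there is an element $b\in A-C$. The set $A-b$ has more than $\rho$ elements, so it contains a circuit $C'$. Choose $e\in C'-B$ and extend $C'-e$ to a basis $B'$ of $A-b$. Then $B'\subseteq A-e$, and $B$ is a basis of $A-e$. The induction hypothesis for $A-b$ and for $A-e$ gives

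$$c\in\operatorname{cl}(A-b)=\operatorname{cl}(B')\subseteq\operatorname{cl}(A-e)=\operatorname{cl}(B).$$

This proves (2).

Every $B\in\mathcal F$ is a basis of $\operatorname{cl}(B)$. By (2), $\operatorname{cl}(B)$ is a flat whenever it has at least $k$ elements. Hence $\beta<k$. ■

We turn to sufficiency. It rests on the following exchange axiom.

**Axiom $(E_k)$.** *For every $k$-set $A\subseteq E$ and all $X,Y\in\mathcal F$ with $Y\subseteq A$, either $(X-A)\cup Y\in\mathcal F$, or $X+a-b\in\mathcal F$ for some $a\in A-X$ and $b\in X-A$.*

**Theorem 6.** *If $k<\alpha$ or $k>\beta$, then $(E_k)$ holds.*

**Proof.** Suppose that $A,X,Y$ violate $(E_k)$, and put $J=X-A$. Then $Y\cup J$ is dependent, so $J\ne\emptyset$. Also, $X+a-b$ is dependent for all $a\in A-X$ and $b\in J$.

**Case (1) $k>\beta$:** A circuit $C\subseteq Y\cup J$ contains some $b\in J$. The set $S=\operatorname{cl}(X-b)$ contains $A$ and $J-b$, but not $b$. Thus $C-S=\{b\}$, and $S$ is not a flat. This contradicts $|S|\ge k>\beta$.

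**Case (2) $k<\alpha$:** Let $a\in A-X$. Then $X+a$ is dependent, and its core avoids $J$. The core thus lies in $(X\cap A)+a$. It has at most $k<\alpha$ elements, so it is dependent. It follows that $X\cap A$ is a basis of $A$.

We can therefore choose, among the bases $B$ of $A$ with $B\cup J\in\mathcal F$, one that maximizes $|B\cap Y|$. As $Y\cup J$ is dependent, there is an element $a\in Y-B$. The core of $(B\cup J,\,a)$ lies in the dependent set $B+a\subseteq A$. It too has fewer than $\alpha$ elements and is dependent. So it contains an element $z\notin Y$. The set $B'=B+a-z$ satisfies $B'\cup J\in\mathcal F$ and $|B'\cap Y|>|B\cap Y|$.

By Observation 2, a defect inside $A$ would give $\alpha<k$. The independent subsets of $A$ therefore form a matroid. Since $|B'|=|B|$, the set $B'$ is a basis of $A$, contrary to the choice of $B$. ■

The preceding theorems combine into the main result.

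**Theorem 7.** *Let $(E,\mathcal F)$ be an independence system and let $K\subseteq\{1,\dots,n-1\}$. The following statements are equivalent.*

- *(a) Every run of Algorithm 1 with cuts $K$ is optimal, for every $w:E\to\mathbb R$.*
- *(b) Algorithm 1 with cuts $K$ is optimal for every generic $w$.*
- *(c) Every $k\in K$ is safe.*
- *(d) $K\cap[\alpha,\beta]=\emptyset$.*
- *(e) Axiom $(E_k)$ holds for every $k\in K$.*

*In particular, for every $m\ge1$, the system is an $m$-step greedy system if and only if its critical interval contains no multiple of $m$.*

**Proof.** Clearly (a) implies (b). For $k\in K$, the decisions of the algorithm on the $k$ heaviest elements depend only on these elements and their weights. So (b) implies (c). Theorems 4 and 5 show that (c) implies (d), and Theorem 6 shows that (d) implies (e).

Assume (e) and consider any run. Put $A_i=\{1,\dots,k_i\}$. We show by induction that $S^i$ is a heaviest independent subset of $A_i$. For $i=1$ this holds by construction.

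Suppose it holds for some $i<s$. Among the heaviest independent subsets of $A_{i+1}$, choose $X$ with $|X-A_i|$ minimum. For $a\in A_i-X$ and $b\in X-A_i$ we have $w(a)\ge w(b)$, so the choice of $X$ forces $X+a-b\notin\mathcal F$. Axiom $(E_{k_i})$ now gives $(X-A_i)\cup S^i\in\mathcal F$. Thus $X-A_i$ is a candidate in iteration $i+1$, and

$$w[S^{i+1}]\ge w[S^i]+w[X-A_i]\ge w[X\cap A_i]+w[X-A_i]=w[X].$$

This completes the induction, and (a) follows. ■

Taking $K=\{k\}$, we see that the unsafe positions are exactly those in $[\alpha,\beta]$. So a system that is not a matroid has a unique finest exact division into blocks. It has one block at positions $\alpha,\dots,\beta+1$, and all its other blocks are single elements.

**Corollary 8.** *If $(E,\mathcal F)$ is not a matroid, every basis of $E$ has its size in $[\alpha,\beta]$. If it is also an $m$-step greedy system, all these sizes lie strictly between the same two consecutive multiples of $m$.*

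**Proof.** We have $\alpha<\rho\le n-1$. By Theorem 4 the position $\rho$ is unsafe, so $\rho\le\beta$. Suppose that a basis $A$ of $E$ has $|A|<\alpha$. Then $A\ne\emptyset$ and $|A|$ is safe. Theorem 3(2), applied to an independent set of size $\rho$, gives an independent proper superset of $A$, which is impossible. The second assertion follows from Theorem 7. ■

**Corollary 9.** *Given $E$ and the list of its bases, one can compute $\alpha$ and $\beta$ in polynomial time, and hence decide whether the system is an $m$-step greedy system.*

**Proof.** As in the proof of Theorem 4, $\alpha$ is found by examining $\operatorname{core}(X,a)$ for the bases $X$ of $E$.

For $\beta$, let $B\in\mathcal F$ and $c\in\operatorname{cl}(\operatorname{cl}(B))-\operatorname{cl}(B)$. Extend $B+c$ to a basis $X$ of $E$. Then $\operatorname{cl}(X-c)$ contains $\operatorname{cl}(B)$ but not $c$, so it is not a flat either. It therefore suffices to examine the sets $\operatorname{cl}(X-c)$. Finally, flats can be recognized: an element $e\notin S$ lies in $\operatorname{cl}(S)$ if and only if $(X'\cap S)+e$ is dependent for some basis $X'$ of $E$. ■

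Every interval permitted by Observation 2 occurs.

**Example 1.** Let $1\le p<q\le n-1$ and fix a $p$-set $Z$. Let $\mathcal F$ consist of the sets of size at most $q$ that do not properly contain $Z$.

For $z\in Z$ and distinct $b,c\notin Z$, the tuple $(Z-z;z;b,c)$ is a defect, so $\alpha\le p$. Let $X\in\mathcal F$ and $X+a\notin\mathcal F$. If $X+a$ does not contain $Z$, it is a circuit. If it contains $Z$, so does its core. Hence $\alpha=p$.

An independent set that is not maximal has at most $q-1$ elements, and its closure has at most one more. Thus $\beta\le q=\rho$, and Corollary 8 gives $\beta=q$.

**Corollary 10.** *Let $m\ge3$ and $m'\ge1$. Every $m$-step greedy system is an $m'$-step greedy system if and only if $m$ divides $m'$.*

**Proof.** Sufficiency follows from Theorem 7. If $jm<m'<(j+1)m$, use Example 1 with $p=jm+1$ and $q=(j+1)m-1$. ■

**Example 2.** Let $\mathcal F$ consist of the stable sets of size at most two in a cycle on $n\ge4$ vertices. A vertex and its two neighbours form a defect with $I=\emptyset$, and the closure of a vertex has three elements. So $[\alpha,\beta]=[1,3]$. This is a 4-step greedy system that is not a matroid, although all its bases have the same size. No trioid has this property [6, Corollary 13].

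By Theorem 7, a system other than a matroid is a trioid exactly when $[\alpha,\beta]=[3j+1,3j+2]$ for some $j\ge0$. We now construct all systems whose critical interval has two points.

**Definition 6.** Let $M$ be a matroid on $E$ of rank $r+1$, where $r\ge1$ and $n\ge r+2$. A *cap family* of $M$ is a nonempty family $\mathcal Z$ of $r$-sets with the following properties.

- (Z1) For each $Z\in\mathcal Z$, every $(r+1)$-set that omits at most one element of $Z$ is a basis of $M$.
- (Z2) Distinct $Z,Z'\in\mathcal Z$ satisfy $|Z-Z'|\ge3$.

The system $M_{\mathcal Z}$ is obtained from the independent sets of $M$ by removing the bases $Z+e$, for all $Z\in\mathcal Z$ and $e\notin Z$.

**Theorem 11.** *An independence system has critical interval $[r,r+1]$ if and only if it equals $M_{\mathcal Z}$ for a matroid $M$ of rank $r+1$ and a cap family $\mathcal Z$. Consequently, the trioids are exactly the matroids and the systems $M_{\mathcal Z}$ in which $M$ has rank $2$ modulo $3$.*

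**Proof.** Assume that $[\alpha,\beta]=[r,r+1]$. Then $n\ge r+2$, and $\rho\le r+1$ by Corollary 8. By Observation 2, every defect $(I;a;b,c)$ satisfies

$$|I|=r-1,\qquad \operatorname{core}(I+b+c,\,a)=I+a,\qquad \operatorname{cl}(I+b)=I+a+b. \tag{3}$$

Let $\mathcal Z$ be the family of sets $I+a$ arising from defects. Fix a defect and put $Z=I+a$.

We claim that $Z$ is a basis of $E$. The set $\operatorname{cl}(Z)$ contains $Z+b+c$, so it has more than $\beta$ elements and is a flat. For an element $e$ outside it, $I+b+c+e$ would be an independent set of size $r+2>\rho$. Hence $\operatorname{cl}(Z)=E$, as claimed.

Let $z\in Z$. By the second equation in (3), $(Z-z;z;b,c)$ is a defect. The third equation, applied to this defect, gives $Z-z+b+d\in\mathcal F$ for every $d\notin Z+b$. Since $Z$ is maximal, $(Z-z;z;d,b)$ is a defect too. The third equation applies to it as well, and we conclude that

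$$Z-z+d+e\in\mathcal F\quad\text{for all }z\in Z\text{ and all distinct }d,e\notin Z. \tag{4}$$

Suppose that $Z'\in\mathcal Z$ and $|Z-Z'|\in\{1,2\}$. Choose $d\notin Z\cup Z'$ in the first case, and $d\in Z-Z'$ in the second. The $(r+1)$-set $Z'+d$ omits exactly one element of $Z$. By (4) it is independent, contrary to the maximality of $Z'$. This proves (Z2).

Put $\mathcal I=\mathcal F\cup\{Z+e:Z\in\mathcal Z,\ e\notin Z\}$. By (4), this is an independence system, and it contains every $(r+1)$-set that omits at most one element of a member of $\mathcal Z$. Suppose that $\mathcal I$ has a defect $(I;a;b,c)$. Then $|I+a|\le r$, so $I+a\in\mathcal F$.

- If $I+b+c\in\mathcal F$, the tuple is also a defect of $\mathcal F$. Then $I+a\in\mathcal Z$, and $I+a+b\in\mathcal I$.
- Otherwise $I+b+c$ is an $(r+1)$-set containing a member of $\mathcal Z$. Then $I+a+b$ omits at most one element of that member, and again $I+a+b\in\mathcal I$.

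Both cases contradict the definition of a defect. So $M=(E,\mathcal I)$ is a matroid of rank $r+1$ satisfying (Z1), and $(E,\mathcal F)=M_{\mathcal Z}$.

Conversely, let $(E,\mathcal F)=M_{\mathcal Z}$. By (Z2), an $(r+2)$-set contains at most one member of $\mathcal Z$. Together with (Z1), this gives (4) for every $Z\in\mathcal Z$. Thus $(Z-z;z;d,e)$ is a defect, so $\alpha\le r$ and $\beta\ge r+1$.

Let $X\in\mathcal F$ and $X+a\notin\mathcal F$. If $X+a$ contains no member of $\mathcal Z$, then $\mathcal F$ and $M$ agree on its subsets, and the core is a circuit. If $X+a$ contains $Z\in\mathcal Z$, then (4) and $|X+a|\le r+2$ show that the core contains $Z$. Hence $\alpha=r$.

It remains to bound $\beta$. Call an $r$-set *near* if it omits at most one element of some member of $\mathcal Z$. By (Z1), a near set is a flat of $M$ of rank $r$. Let $B\in\mathcal F$, and let $C$ be a circuit of $\mathcal F$ with $C-\operatorname{cl}(B)=\{c\}$. Then $B+c\in\mathcal F$, so $|B|\le r$ and $B\notin\mathcal Z$.

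Suppose that $B$ is not near. Then no set $B+e$ was removed from $M$, so $H=\operatorname{cl}(B)$ is also the closure of $B$ in $M$. The set $C-c\subseteq H$ is independent and $c\notin H$, so $C$ is independent in $M$. Thus $C$ is a removed basis, and $C-c$ is near. Now $H$ has rank $|B|\le r$ in $M$ and contains the rank $r$ flat $C-c$. This forces $B=H=C-c$, a contradiction.

Therefore $B=Z-z+b$ for some $Z\in\mathcal Z$, $z\in Z$ and $b\notin Z$. By (4), $\operatorname{cl}(B)=Z+b$. Hence $\beta=r+1$. ■

## 4. Block Greedy Polytopes

Let $P(\mathcal F)$ be the convex hull of the incidence vectors of the members of $\mathcal F$. Since $\mathcal F$ is closed under subsets,

$$P(\mathcal F)=\{x\ge0:\ wx\le h(w)\text{ for all }w\ge0\}. \tag{5}$$

Edmonds [1] proved that, for a matroid, nonnegativity and the *rank inequalities* $x[S]\le f(S)$, $S\subseteq E$, describe this polytope. For other systems the length of the critical interval limits the further inequalities that are needed.

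**Theorem 12.** *Suppose that $(E,\mathcal F)$ is not a matroid, and put $\ell=\beta-\alpha+2$. Then $P(\mathcal F)$ is described by $x\ge0$ and inequalities $\pi x\le h(\pi)$ in which*

1. *the entries of $\pi$ are integers between $0$ and $(\ell-1)^{(\ell-1)/2}$, and*
2. *all but at most $\ell-2$ of the nonzero entries equal the largest or the smallest nonzero entry.*

*If the system is an $m$-step greedy system, then $\ell\le m$.*

**Proof.** By (5) and continuity, it suffices to derive $wx\le h(w)$ from such inequalities for each generic $w$. Number the elements so that $w_1>\dots>w_n$, and put $w_{n+1}=0$ and $W=\{\alpha,\dots,\beta+1\}$.

Let $Q$ be the cone of nonnegative $y\in\mathbb R^W$ such that $y[S]\ge y[T]$ whenever $S,T\subseteq W$ and $w[S]>w[T]$. Let $\widehat Q$ be the cone of nonnegative, nonincreasing vectors in $\mathbb R^n$ whose restriction to $W$ lies in $Q$.

Run Algorithm 1 on $w$ with a cut at every position outside $[\alpha,\beta]$. The blocks are $W$ and single elements, so this run is a valid run for every $\pi\in\widehat Q$. By Theorem 7, its output $X$ satisfies $h(\pi)=\pi[X]$ for all such $\pi$. Thus $h$ is linear on $\widehat Q$.

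For $y\in Q$ and $\beta+1\le t\le n$, extend $y$ to $y^{(t)}\in\widehat Q$ as follows. Use the value $y_\alpha$ before position $\alpha$, the value $y_{\beta+1}$ in positions $\beta+1,\dots,t$, and $0$ after position $t$. Then

$$w=\sum_{i<\alpha}(w_i-w_{i+1})\,\chi_{\{1,\dots,i\}}+\sum_{t=\beta+1}^{n}\frac{w_t-w_{t+1}}{w_{\beta+1}}\,(w|_W)^{(t)}.$$

The cone $Q$ is pointed and is defined by inequalities with coefficients $0,\pm1$ in $\ell$ variables. By Cramer's rule and Hadamard's inequality, it is generated by integer vectors $y$ with entries at most $(\ell-1)^{(\ell-1)/2}$. The maps $y\mapsto y^{(t)}$ are linear. So $w$ is a nonnegative combination of vectors $\pi\in\widehat Q$ with the two stated properties. Since $h$ is linear on $\widehat Q$, the same combination of the inequalities $\pi x\le h(\pi)$ gives $wx\le h(w)$.

The last assertion follows from Theorem 7. ■

For trioids this allows the coefficients $0$, $1$ and $2$. It is stated in [6, Theorem 16] that rank inequalities suffice, but the coefficient $2$ is in fact needed.

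**Example 3.** Let $E=\{1,2,3,4\}$ have the bases $\{1\}$, $\{2,3\}$, $\{2,4\}$ and $\{3,4\}$. This is Example 1 with $p=1$ and $q=2$, so it is a trioid. The point $x=(\frac12,\frac12,\frac12,\frac12)$ satisfies every rank inequality, because nonempty sets have rank at least $1$ and sets of three or four elements have rank $2$. It violates the valid inequality $2x_1+x_2+x_3+x_4\le2$.

Together with Theorem 11 and the theorem of Edmonds, the next result describes the polytope of every trioid.

**Theorem 13.** *Let $(E,\mathcal F)=M_{\mathcal Z}$, where $M$ has rank $r+1$ and rank function $f_M$. Then $P(\mathcal F)$ is the set of $x\ge0$ satisfying*

$$x[S]\le f_M(S)\qquad(S\subseteq E), \tag{6}$$

$$x[Z]+x_e\le r\qquad(Z\in\mathcal Z,\ e\notin Z), \tag{7}$$

$$2x[Z]+x[E-Z]\le2r\qquad(Z\in\mathcal Z). \tag{8}$$

*Nonnegativity and the rank inequalities of $\mathcal F$ describe $P(\mathcal F)$ if and only if $n=r+2$.*

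**Proof.** Inequalities (6) and (7) are clearly valid. A member of $\mathcal F$ either equals $Z$, or has at most $r-1$ elements in $Z$ and at most $r+1$ in all. So (8) is valid as well.

Let $x\ge0$ satisfy (6)–(8), and let $w\ge0$. By (5), we must show that $wx\le h(w)$. Let $B$ be a heaviest basis of $M$. If $B\in\mathcal F$, the theorem of Edmonds gives $wx\le w[B]\le h(w)$.

Otherwise $B=Z+b$ with $Z\in\mathcal Z$. Let $z$ be a lightest element of $Z$, and let $c$ be a heaviest element outside $B$. By (Z1), $B-z+c$ and $B-b+c$ are bases of $M$. Hence $w(z)\ge w(c)$ and $w(b)\ge w(c)$. Put

$$\theta=\min\{w(z)-w(c),\,w(b)\}.$$

Since $0\le\theta\le w(b)$, we can write $\theta=\lambda+\nu$ with $0\le\lambda\le w(c)$ and $0\le\nu\le w(b)-w(c)$. Add the following inequalities from (6)–(8), with the indicated nonnegative multipliers.

| Inequality | Multiplier |
|---|---|
| $2x[Z]+x[E-Z]\le 2r$ | $\lambda$ |
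| $x[Z]+x_b\le r$ | $\nu$ |
| $x[E]\le r+1$ | $w(c)-\lambda$ |
| $x_i\le1$, for $i\in Z$ | $w(i)-w(c)-\theta$ |
| $x_b\le1$ | $w(b)-w(c)-\nu$ |

In the sum, $x_i$ has coefficient $w(i)$ for $i\in B$, and coefficient $w(c)\ge w(i)$ for $i\notin B$. The right-hand side is

$$w[Z]+w(b)-\theta=\max\{w[Z-z+b+c],\ w[Z]\}.$$

Both of these sets lie in $\mathcal F$, the first by (4). Hence $wx\le h(w)$, and the description is complete.

If $n=r+2$, each inequality (8) is the sum of two inequalities (7). The inequalities (6) and (7) are valid and have coefficients $0$ and $1$, so they follow from the rank inequalities of $\mathcal F$.

Let $n\ge r+3$. Inequality (8) is tight at $Z$ and at all sets in (4). Any equation $\pi x=\pi_0$ satisfied by these points has $\pi_z=\pi_d+\pi_e$ for all $z\in Z$ and all distinct $d,e\notin Z$. As $|E-Z|\ge3$, the vector $\pi$ is constant on $E-Z$ and has twice that value on $Z$. So (8) defines a facet. Every singleton is independent, so $P(\mathcal F)$ is full-dimensional. Every linear description of it therefore contains a positive multiple of (8), and no such multiple is a rank or nonnegativity inequality. ■

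Finally we consider the conjecture of [6]. For a set function $g$, write

$$\Delta_g(A,B)=g(A)+g(B)-g(A\cup B)-g(A\cap B).$$

In [6], $f$ is called *almost submodular* if $\Delta_f(A,B)\ge-1$ when $|A\cap B|\equiv1\pmod 3$, and $\Delta_f(A,B)\ge0$ otherwise. It is conjectured there that every independence system with an almost submodular rank function is a trioid.

**Example 4.** Let $E=\{1,\dots,6\}$ and $T=E-\{1\}$. Let $\mathcal F$ consist of $T$ and all sets of size at most four. Here $\operatorname{core}(T,1)=\{1\}$ and $\rho=5$. So the critical interval is $[1,5]$, and the system is not a trioid.

Its rank function is $f=g+t$, where $g(S)=\min\{|S|,4\}$, and $t(S)$ is $1$ if $T\subseteq S$ and $0$ otherwise. Since $\Delta_g\ge0$ and $\Delta_t\ge-1$, we have $\Delta_f\ge-1$.

Suppose that $\Delta_f(A,B)=-1$. Then $\Delta_g(A,B)=0$, $T\subseteq A\cup B$, and neither of $A,B$ contains the other. In particular $|A\cap B|\le4$. Suppose that $|A\cap B|\le3$.

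- If $|A|\ge4$, then $\Delta_g(A,B)=g(B)-|A\cap B|>0$. The case $|B|\ge4$ is symmetric.
- If $|A|,|B|\le3$, then $\Delta_g(A,B)=|A\cup B|-4>0$.

Both cases are impossible, so $|A\cap B|=4\equiv1\pmod3$. Thus $f$ is almost submodular, and the conjecture is false.

## 5. Conclusion

The positions at which a greedy method cannot safely commit itself form a single interval, whose ends are determined by the circuits and the closure operator of the system. This characterizes the $m$-step greedy systems for every $m$ and answers the question left open in [6]. For trioids it leads to an explicit construction and a complete linear description of the polytope. Almost submodularity of the rank function does not characterize them.

For $m\ge4$ our polyhedral result restricts the facets but does not list them. It would be useful to have constructions like Theorem 11, and facet lists like Theorem 13, for critical intervals with three or more points.

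## References

[1] J. Edmonds, Submodular functions, matroids, and certain polyhedra, in: *Combinatorial Structures and Their Applications*, Gordon and Breach, New York, 1970, 69–87.

[2] J. Edmonds, Matroids and the greedy algorithm, *Mathematical Programming* 1 (1971) 127–136.

[3] D. Hausmann, B. Korte and T. A. Jenkyns, Worst case analysis of greedy type algorithms for independence systems, *Mathematical Programming Study* 12 (1980) 120–131.

[4] P. Helman, B. M. E. Moret and H. D. Shapiro, An exact characterization of greedy structures, *SIAM Journal on Discrete Mathematics* 6 (1993) 274–283.

[5] T. A. Jenkyns, The efficacy of the greedy algorithm, *Proceedings of the 7th Southeastern Conference on Combinatorics, Graph Theory and Computing*, Utilitas Mathematica, Winnipeg, 1976, 341–350.

[6] S. N. Kabadi and A. P. Punnen, Trioid: A generalization of matroid and the associated polytope, *Algorithmic Operations Research* 6 (2011) 29–39.

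[7] B. Korte and D. Hausmann, An analysis of the greedy heuristic for independence systems, *Annals of Discrete Mathematics* 2 (1978) 65–74.

[8] Y. Liu, Z. Zhang, E. K. P. Chong and A. Pezeshki, Performance bounds with curvature for batched greedy optimization, arXiv:1605.03628, 2016.

[9] L. R. Matthews, Closure in independence systems, *Mathematics of Operations Research* 7 (1982) 159–171.

[10] J. Oxley, *Matroid Theory*, 2nd ed., Oxford University Press, 2011.

[11] R. Rado, Note on independence functions, *Proceedings of the London Mathematical Society* (3) 7 (1957) 300–320.
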